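\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PG}{\bar P_T^{\mathrm{MFG}}}
\newcommand{\PC}{\bar P_T^{\mathrm{MFC}}}
\newcommand{\Lreg}{\Lambda_{\mathrm{reg}}}
\allowdisplaybreaks

\title{How Much More Can Cooperating Electricity Producers Pollute?\\ Sharp Bounds in a Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean field model of Carmona, Dayan{\i}kl{\i} and Lauri\`ere, each electricity producer invests once in solar capacity and then adjusts its fossil output at a ramping cost. Their experiments indicate that producers pollute less when they cooperate than when they compete, whatever the carbon tax. We determine how far this observation extends. We assume that the mean solar yield is positive, that the investment cost is convex, and that expected fossil output starts from zero and stays nonnegative. For every value of the other parameters, including the tax, we construct a demand and a linear investment cost for which cooperation pollutes \textit{more}. When nonnegativity is imposed as a constraint, we compute exactly the supremum of the ratio of expected emissions over all demands, investment costs and taxes. Whether nonnegativity is imposed or merely satisfied, the worst relative excess is of order $1/(\sqrt{c_1}+\tau)$, where $c_1$ is a small ramping coefficient and $\tau$ is the tax. In particular it is unbounded. For periodic demands over long horizons, when the constraint is inactive, we show that a reversal requires demand to be positively correlated with sunshine.
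\end{abstract}

\section{Introduction}
\label{sec:intro}

A monopoly sells less than a competitive industry. If production pollutes, one therefore expects market power to benefit the environment, an argument which goes back at least to Buchanan \cite{buchanan}. The question matters for the regulation of the electricity sector, since it decides whether an emission forecast made under competition remains an upper bound when the producers coordinate.

Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{cdl} examined it in a model with a distinctive pair of controls: a solar capacity chosen at time zero, and a fossil output which can be changed at any time, but at a cost. Competition is described by a mean field game (MFG), and cooperation by a mean field control (MFC) problem. They single out one numerical finding as less obvious than the others: cooperation gives lower emissions even under a substantial carbon tax. They also observe that stricter regulation brings the two regimes closer in cost. Neither finding is stated as a theorem.

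In this paper, we find the best inequality of the form
\[
\text{cooperative emissions}\ \le\ \Lambda\times\text{competitive emissions}
\]
which holds in their model for all demands and convex investment costs. We assume throughout that the mean solar yield $\theta+\sin(\alpha t)$ is positive, and that expected fossil output starts from zero and stays nonnegative. The last requirement can be imposed on the producers as a constraint. Alternatively, one can keep the unconstrained model of \cite{cdl} and retain only those markets whose solutions satisfy it. We treat both versions.

Our conclusions are the following. In the constrained model, we give the best constant valid for all taxes, in terms of an explicit Green function. In both versions, the best constant at a given tax is strictly larger than one for \textit{every} choice of the parameters, and we determine its distance to one within a factor $(\theta+1)^2/(\theta-1)^2$. Without tax, it tends to infinity as the ramping cost vanishes. The regulator's two instruments reduce it at different rates: the worst excess is inversely proportional to a large carbon tax, but only to the square root of a large penalty for missing the demand. Finally, the reversal does not need an unusual demand. In a long-horizon example with sinusoidal demand, cooperation lowers production by $40\%$ and multiplies emissions by $2.4$. In that regime, and when the constraint is inactive, we also prove that the ordering of \cite{cdl} is correct for demands of the shape used there.

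Mean field games were introduced in \cite{hmc,ll}. Their comparison with mean field control has mostly concerned costs, through the price of anarchy \cite{cgt,cr}, and the incentives which lead from one solution to the other \cite{cddl}. Competitive and cooperative harvesting thresholds are ordered in a class of impulse control problems in \cite{cns}, and common pool resources are studied in \cite{dl25}. A carbon model with several regulators, but without the investment decision, is developed in \cite{dl23}. We know of no earlier worst-case bound on the ratio of emissions in the model of \cite{cdl}, nor of a counterexample to the ordering observed there.

The environmental effect of market power has also been studied in economics. Reductions in emissions are estimated for electricity in \cite{mansur} and for oil in \cite{asker}. It is known that the effect can have the opposite sign when market power shifts output towards dirtier suppliers; see \cite{mansur} and especially \cite{hart}. Our producers are identical, they burn a single fuel, and there is no competitive fringe. The reversal comes instead from the link between operational flexibility and renewable investment, which is analyzed in a different setting in \cite{kok}.

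We use two standard tools: the representation of a linear-quadratic game with price interaction as a control problem (see e.g.\ \cite{graber}), and the comparison argument for obstacle problems \cite{ks}. The main step is to bound the cooperative response to an arbitrary market by a mixture of responses to single peaks of fossil production.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:main} states the worst-case bounds. Section~\ref{sec:seasonal} treats seasonal demands and Section~\ref{sec:regulator} the effect of regulation. We conclude in Section~\ref{sec:conclusion}. The proofs are in the appendix.

\section{Mean Field Model for the Producers}
\label{sec:model}

\subsection{Dynamics and Costs}

Let $W^0,W^1$ be independent Wiener processes. The representative producer chooses a deterministic solar investment $R_e\ge0$ and a ramping rate $N$, progressively measurable for their filtration, with $\E\int_0^TN_t^2dt<\infty$. Its fuel use $\tilde N$, irradiance $S$, production $Q$ and cumulative pollution $P$ are given by
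\begin{equation}
\label{eq:dynamics}
\begin{aligned}
\tilde N_t&=\int_0^tN_s\,ds, & dS_t&=(\theta-S_t)dt+\sigma_0dW^0_t,\quad S_0=\theta,\\
Q_t&=\kappa_1\tilde N_t+\kappa_2R_e\big(\sin(\alpha t)+S_t\big),\quad & P_t&=\int_0^t\big(\delta\tilde N_s+\sigma_1W^1_s\big)ds.
\end{aligned}
\end{equation}
For $Q$ we use the integrated formula of \cite[Section 2.1]{cdl} with additive constant zero. Thus solar capacity produces from time zero on, with a mean yield between $\kappa_2(\theta-1)$ and $\kappa_2(\theta+1)$, as in the calibration of that paper. Given the mean production $\bar Q$ of the population, the cost is
\begin{multline}
\label{eq:cost}
C(N,R_e;\bar Q)=\E\Big[\int_0^T\Big(\underbrace{c_1N_t^2}_{\text{ramping}}+\underbrace{p_1\tilde N_t}_{\text{fuel}}+\underbrace{c_2(Q_t-D_t)^2}_{\text{mismatch}}\\
-\underbrace{c_3\big(\rho_0+\rho_1(D_t-\bar Q_t)\big)Q_t}_{\text{revenue}}\Big)dt+\underbrace{\tau P_T^2}_{\text{tax}}+\underbrace{p(R_e)}_{\text{investment}}\Big].
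\end{multline}
The following condition is always in force.

\begin{condition}
\label{cond:main}
\begin{enumerate}[label=(\roman*)]
\item $\theta>1$, $\tau,\sigma_0,\sigma_1\ge0$, and all other constants are positive.
\item The demand $D$ belongs to $L^2(0,T)$. The function $p$ is convex and continuous on the set of allowed investments, which is $[0,R_e^{\max}]$ or $\R_+$.
\end{enumerate}
\end{condition}

We call the pair $(D,p)$ a \textit{market}. A ratio of emissions has little meaning if negative fuel use can cancel positive fuel use. We therefore consider the sign condition
\begin{equation}
\label{eq:sign}
\E[\tilde N_t]\ge0,\qquad t\in[0,T].
\end{equation}
In the \textit{constrained model}, \eqref{eq:sign} is part of admissibility. Without noise, it is the physical constraint on the plants. In the \textit{unconstrained model}, which is that of \cite{cdl}, it is not imposed.

\subsection{Equilibrium Notions}

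\begin{definition}
An admissible strategy is an MFG Nash equilibrium if it minimizes $C(\cdot\,;\bar Q)$ when $\bar Q$ is frozen at the mean production of that strategy. It is an MFC optimum if it minimizes $(N,R_e)\mapsto C(N,R_e;\E[Q])$.
\end{definition}

Both exist and are unique by Lemma~\ref{lem:reduction} below. We write $\PG$ and $\PC$ for the corresponding values of $\E[P_T]$.

\begin{definition}[Worst-case emission ratios]
A market is regular if both solutions of the unconstrained model satisfy \eqref{eq:sign}. With all constants fixed, $\Lambda(\tau)$ is the supremum of $\PC/\PG$ in the constrained model over markets with $\PG>0$. The same supremum in the unconstrained model, over regular markets, is denoted by $\Lreg(\tau)$.
\end{definition}

Lemma~\ref{lem:reduction} also shows that a regular market has the same solutions in both models, so $\Lreg\le\Lambda$. If the ordering observed in \cite{cdl} held in general, we would have $\Lreg\le1$.

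\subsection{Reduction to the Mean Production}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and $\int w$ for $\int_0^Tw\,dt$. Let $V=\{w\in H^1(0,T):w(0)=0\}$ and
\begin{gather*}
g(t)=\theta+\sin(\alpha t),\qquad g_\pm=\theta\pm1,\qquad a=\frac{2c_1}{\kappa_1^2},\qquad \hat p=\frac{p_1}{\kappa_1},\qquad \hat\tau=\frac{2\tau\delta^2}{\kappa_1^2},\\
s_1=2c_2+c_3\rho_1,\qquad s_2=2c_2+2c_3\rho_1,\qquad f=s_1D+c_3\rho_0 .
\end{gather*}
The noise affects the means only through the cost of intermittency
\begin{equation}
\label{eq:v}
v=\min_{X\in\mathcal X}\E\Big[\frac a2\|X'\|^2+c_2\|X+S-\theta\|^2+\frac{\hat\tau}2\Big(\int X\Big)^2\Big].
\end{equation}
Here $\mathcal X$ is the space of centered adapted processes with paths in $V$ and $\E\|X'\|^2<\infty$. The number $v$ does not depend on the market and is nondecreasing in $\tau$. Taking $X=0$ gives $0\le v\le c_2\sigma_0^2T/2$.

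\begin{lemma}
\label{lem:reduction}
In both models, there is a unique MFG Nash equilibrium and a unique MFC optimum. The pair $(x,r)=(\kappa_1\E[\tilde N],\kappa_2R_e)$ is the unique minimizer of
\[
\Phi_j(x,r)=\frac a2\|x'\|^2+\frac{s_j}2\|x+rg\|^2-\ip{f}{x+rg}+\hat p\int x+\frac{\hat\tau}2\Big(\int x\Big)^2+vr^2+p\Big(\frac r{\kappa_2}\Big),
\]
with $j=1$ for the MFG and $j=2$ for the MFC. The minimum is over allowed $r$ and $x\in V$, with $x\ge0$ in the constrained model. Moreover $\E[P_T]=(\delta/\kappa_1)\int x$.
\end{lemma}

From now on, $(x,r)$ denotes the competitive solution and $(y,r^*)$ the cooperative one.

\section{Main Theoretical Results}
\label{sec:main}

The bounds involve a measure of market power, a ramping time and a normalized tax:
\[
\eps=\frac{s_2-s_1}{s_2}\in\Big(0,\frac12\Big),\qquad \ell=\sqrt{\frac a{s_2}},\qquad \eta=\frac{\hat\tau}{s_2}.
\]
Let $Gh$ be the solution of $-\ell^2w''+w=h$ with $w(0)=w'(T)=0$. The kernel of $G$ is
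\[
G(t,s)=\frac{\sinh\big(\min(t,s)/\ell\big)\cosh\big((T-\max(t,s))/\ell\big)}{\ell\cosh(T/\ell)} .
\]
We write $G1$ for the image of the constant function $1$, and we set
\[
m=\int Gg,\qquad H=\|g\|^2+\frac{2v}{s_1},\qquad k=H-\ip{g}{Gg}.
\]
We have $k>0$, because $g\notin V$ and
\begin{equation}
\label{eq:k}
\|g\|^2-\ip g{Gg}=\min_{w\in V}\big(\ell^2\|w'\|^2+\|w-g\|^2\big).
\end{equation}
Let $H_0$ and $k_0$ be the values of $H$ and $k$ at $\tau=0$, and define
\begin{equation}
\label{eq:Gamma}
\Gamma=\sup_{0<t\le T}\max\Big\{\frac m{k_0}\big(g(t)-Gg(t)\big)-G1(t),\ \
g(t)\,\frac{m\,G(t,t)-Gg(t)\,G1(t)}{k_0\,G(t,t)+(Gg(t))^2}\Big\}.
\end{equation}

\begin{theorem}[Exact worst case]
\label{thm:exact}
In the constrained model, for every market and every $\tau\ge0$,
\[
\PC\le(1+\eps\Gamma)\,\PG .
\]
The constant is optimal for every value of the parameters: $\Lambda(0)=1+\eps\Gamma$.
\end{theorem}

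In the markets which approach the bound, competing producers burn fuel only during a short peak near one date $t$. The first entry in \eqref{eq:Gamma} applies when the cooperating producers do not meet the constraint, and the second when they shut down their plants next to the peak.

The next theorem treats each tax level separately. It shows that the reversal is not caused by the constraint.

\begin{theorem}[Reversal for all parameters]
\label{thm:alltax}
Let $\Psi(z)=z^2/(zk/m+\eta H)$. For every $\tau\ge0$,
\[
1<1+\eps\Psi(\theta-1)\le\Lreg(\tau)\le\Lambda(\tau)\le1+\eps\Psi(\theta+1).
\]
\end{theorem}

The ratio $\Psi(\theta+1)/\Psi(\theta-1)$ is at most $(\theta+1)^2/(\theta-1)^2$. This equals $9/4$ for the value $\theta=5$ used in \cite{cdl}.

\begin{remark}
The markets used for both lower bounds have a smooth demand and a linear increasing investment cost. The demand is positive if $p_1>\kappa_1c_3\rho_0$, which holds in the calibration of \cite{cdl}. These demands vary sharply over short periods, and those of Theorem~\ref{thm:alltax} exploit the start-up of the plants at $t=0$. The examples of the next section have neither feature.
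\end{remark}

\section{Seasonal Demands over Long Horizons}
\label{sec:seasonal}

\subsection{A Criterion for the Reversal}

Let $\omega=2\pi/\alpha$, and write $[w]$ for the average of $w$ over $[0,\omega]$. The following scaling keeps all the terms of $\Phi_j$ of the same order.

\begin{condition}
\label{cond:long}
The demand is a fixed continuous $\omega$-periodic function, $T=n\omega$, $p=Tp_\circ$ and $\tau=\tau_\circ/T$. The integer $n$ tends to infinity along a sequence on which $v/T$ has a limit $v_\circ$.
\end{condition}

Such sequences exist because $v/T$ is bounded, and $v=0$ if $\sigma_0=0$. With $\hat\tau_\circ=T\hat\tau$, define for $\omega$-periodic $H^1$ functions $x$
\[
\Phi_j^\circ(x,r)=\Big[\frac a2(x')^2+\frac{s_j}2(x+rg)^2-f\,(x+rg)+\hat px\Big]+\frac{\hat\tau_\circ}2[x]^2+v_\circ r^2+p_\circ\Big(\frac r{\kappa_2}\Big).
\]

\begin{lemma}
\label{lem:long}
Assume Condition~\ref{cond:long}. Let $(x,r)$ and $(y,r^*)$ be the unique minimizers of $\Phi_1^\circ$ and $\Phi_2^\circ$, taken over nonnegative functions in the constrained model. Then $\PG/T\to(\delta/\kappa_1)[x]$ and $\PC/T\to(\delta/\kappa_1)[y]$.
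\end{lemma}

\begin{theorem}
\label{thm:seasonal}
Suppose that the unconstrained minimizers of $\Phi_1^\circ$ and $\Phi_2^\circ$ satisfy $x,y\ge0$. Let $b=2[x\sin(\alpha t)]$ be the seasonal amplitude of the competitive fossil output.
\begin{enumerate}[label=(\roman*)]
\item We have $[y]-[x]\le\eps(\theta b-[x])^+$. If $\tau_\circ=\sigma_0=0$, $p_\circ$ is linear on $\R_+$ and $r,r^*>0$, then
\[
[y]-[x]=\eps(\theta b-[x]).
\]
\item We have $[y]\le\big(1+\eps(2\theta-1)\big)[x]$. This constant is optimal if $\tau_\circ=\sigma_0=0$ and $\frac{\pi}{\alpha\ell}\coth\frac{\pi}{\alpha\ell}<2(\theta-1)$.
\item If $[D\sin(\alpha t)]\le0$, then $[y]\le[x]$.
\end{enumerate}
\end{theorem}

In the equality case of (i), \textit{cooperation pollutes more exactly when competitive fossil output is more seasonal than sunshine}, in the sense that $b/[x]>1/\theta$. The demand in the experiments of \cite{cdl} oscillates at twice the solar frequency, so that $[D\sin(\alpha t)]=0$. Part (iii) is thus a rigorous long-horizon counterpart of their observation.

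\subsection{Examples}

We take $\kappa_1=\kappa_2=\delta=\alpha=c_1=c_2=c_3=1$, $\rho_1=4$, $\theta=5$, $\rho_0=p_1=40$, $\tau_\circ=\sigma_0=0$ and $p_\circ(R)=p_2R$. Then $s_1=6$, $s_2=10$ and $f=6D+40$. A plan with fossil output $w\ge0$ and total output $q$ minimizes $\Phi_j^\circ$ in both models as soon as
\begin{equation}
\label{eq:check}
f-s_jq=40-2w'',\qquad [g\,(f-s_jq)]=p_2 .
\end{equation}

\begin{example}
\label{ex:sine}
For $D_t=65+23\sin t$ and $p_2=209$, the solutions are:
\begin{center}
\begin{tabular}{l|c|c|c}
\hline
 & fossil output & solar capacity & total output\\ \hline
MFG & $10+9\sin t$ & $11$ & $65+20\sin t$\\
MFC & $24+9\sin t$ & $3$ & $39+12\sin t$\\ \hline
\end{tabular}
\end{center}
Indeed, $f-s_jq=40+18\sin t$ in both rows, so \eqref{eq:check} holds. \textit{The cooperating producers sell $40\%$ less at every date and emit $2.4$ times as much.}
\end{example}

In this example, competing producers build solar capacity in order to follow the summer peak without ramping, and this capacity displaces fuel all year. Cooperating producers serve a smaller peak. The same amount of ramping covers most of it, so they give up most of the solar capacity.

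\begin{example}
The bound in Theorem~\ref{thm:seasonal}(ii) has no analogue if there is a second clean source. Add to every producer's output a fixed emission-free supply $h(t)=10+9\sin t$. Lemmas~\ref{lem:reduction} and \ref{lem:long} hold with the same proofs, $f$ being replaced by $f-s_jh$ in the $j$-th functional. Take $D_t=65+20\sin t$ and $p_2=200$. Then $(x,r)=(0,11)$ and $(y,r^*)=(14,3)$ give the total outputs of Example~\ref{ex:sine}, and they satisfy \eqref{eq:check} with $f-s_jq=40$. The long-run emission rate is $0$ under competition and $14$ under cooperation.
\end{example}

\section{Consequences for a Regulator}
\label{sec:regulator}

We return to a fixed horizon. The regulator of \cite{cdl} chooses the tax $\tau$ and the mismatch penalty $c_2$. By Theorem~\ref{thm:alltax}, no choice makes cooperation the cleaner regime in all markets. The next result says how close the regulator can come.

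\begin{theorem}
\label{thm:rates}
There is a constant $K$, depending only on $T,\alpha,\theta$ and $\sigma_0$, such that whenever $\ell\le1$,
\[
K^{-1}\Delta\le\Lreg(\tau)-1\le\Lambda(\tau)-1\le K\Delta,\qquad
\Delta=\frac{\kappa_1^2\,c_3\rho_1}{\kappa_1\sqrt{c_1(c_2+c_3\rho_1)}+\delta^2\tau}.
\]
\end{theorem}

With the other parameters fixed and $\tau=0$, the worst ratio grows like $c_1^{-1/2}$ as $c_1\to0$. So \textit{no universal constant bounds the ratio, even in the unconstrained model}. With the technology fixed, \textit{guaranteeing a small relative excess $e$ takes a tax of order $1/e$ or a penalty of order $1/e^2$}, and either is sufficient. These are guarantees over all markets. The worst market depends on the policy, and we make no claim about the Stackelberg equilibrium of one fixed market.

\section{Conclusion}
\label{sec:conclusion}

When a one-time solar investment is combined with costly ramping, lower production does not imply lower emissions. We found the exact worst-case ratio when expected fossil output is constrained to be nonnegative. We also found the order of the worst excess at each tax level, with or without the constraint, and a seasonal condition under which the ordering of \cite{cdl} holds in the long run.

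We have not found the exact value of $\Lreg$, nor that of $\Lambda(\tau)$ for a fixed $\tau>0$. Our sign condition bears on expected output. In the presence of noise, an almost sure constraint would couple the means with the fluctuations, and our results do not cover it.

\appendix
\section{Proofs of the Results}

We use the bilinear form $B(u,w)=\ell^2\ip{u'}{w'}+\ip uw$. For $w\in V$, we have $B(Gh,w)=\ip hw$ and $B(G(\cdot,t),w)=w(t)$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Write $\kappa_1\tilde N=x+X$ with $x\in V$ and $X\in\mathcal X$. The two parts can be chosen independently, and \eqref{eq:sign} concerns only $x$. Let $q=x+rg=\E[Q]$ and $\lambda=c_3\rho_1$. In \eqref{eq:cost}, products of a deterministic and a centered term have zero expectation. The centered terms contribute
\[
\E\Big[\frac a2\|X'\|^2+c_2\|X+r(S-\theta)\|^2+\tau\Big(\int\Big(\frac\delta{\kappa_1}X+\sigma_1W^1\Big)\Big)^2\Big].
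\]
This has a unique minimizer in $\mathcal X$, which is linear in $(r,\sigma_1)$. The minimum is therefore a quadratic form in $(r,\sigma_1)$. It is even in $\sigma_1$, by the symmetry $W^1\mapsto-W^1$. So it equals $vr^2$ plus a constant. After this minimization, the cost is, up to a constant,
\[
\Phi_1(x,r)-\frac\lambda2\|q\|^2+\lambda\ip{\bar Q}q .
\]
Substituting $\bar Q=q$ gives $\Phi_2$, which settles the MFC case. For frozen $\bar Q$ the expression is convex, since $s_1-\lambda>0$. At a point where $q=\bar Q$, the last two terms have zero derivative, so its first-order condition is that of $\Phi_1$. Hence the equilibria are exactly the minimizers of $\Phi_1$.

By the Poincar\'e inequality, $\|x'\|^2+\|x+rg\|^2$ is coercive on $V\times\R$. Each $\Phi_j$ is thus strongly convex and continuous on a closed convex set, and has a unique minimizer. The formula for $\E[P_T]$ follows from \eqref{eq:dynamics}.
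\end{proof}

The next two lemmas are used for the upper and the lower bounds respectively.

\begin{lemma}[Comparison]
\label{lem:comparison}
In the constrained model, let $u=y-x$, $U=\int u$ and $\beta=(1-\eps)r-r^*$.
\begin{enumerate}[label=(\alph*)]
\item If $h\in L^2(0,T)$ satisfies $h\ge\beta g-\eps x-\eta U$ and $Gh\ge0$, then $u\le Gh$.
\item If $U>0$, then $\beta>\eta U/g_+\ge0$.
\item If $\beta>0$, then $\ip g{u+\eps x}\ge\beta H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s_1=(1-\eps)s_2$,
\begin{equation}
\label{eq:difference}
s_2(y+r^*g)-s_1(x+rg)=s_2(u+\eps x-\beta g).
\end{equation}
(a) Let $w=(u-Gh)^+\in V$. Then $0\le w\le u^+\le y$, so $x+w$ and $y-w$ are admissible. The derivative of $\Phi_1$ at $(x,r)$ in the direction $(w,0)$ is therefore nonnegative, and that of $\Phi_2$ at $(y,r^*)$ is nonpositive. Subtracting and using \eqref{eq:difference} gives
\[
B(u,w)\le\ip{\beta g-\eps x-\eta U}w\le\ip hw=B(Gh,w).
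\]
Thus $B(w,w)=B(u-Gh,w)\le0$, and $w=0$.

(b) Otherwise $\beta g\le\eta U$, and (a) with $h=0$ gives $u\le0$.

(c) We have $(1-\eps)(r-r^*)=\beta+\eps r^*\ge\beta>0$. Write the first-order condition of $\Phi_1$ for a move from $r$ to $r^*$, and that of $\Phi_2$ for a move from $r^*$ to $r$. When they are added, the terms in $p$ and $f$ cancel, and we get
\[
(r-r^*)\big(s_2\ip g{u+\eps x-\beta g}-2v(r-r^*)\big)\ge0 .
\]
Hence $\ip g{u+\eps x}\ge\beta\|g\|^2+2v\beta/((1-\eps)s_2)=\beta H$.
\end{proof}

\begin{lemma}[Construction of markets]
\label{lem:markets}
Let $\zeta\ge0$ be smooth on $[0,T]$, not identically zero, and zero at $0$ and near $T$. On $V\times\R$, define
\[
F_\zeta(u,\beta)=\frac{\ell^2}2\|u'\|^2+\frac12\|u-\beta g\|^2+\ip\zeta{u-\beta g}+\frac\eta2\Big(\int u\Big)^2+\frac v{s_2}\Big(\beta+\frac\eps{1-\eps}\Big)^2 .
\]
Let $(u,\beta)$ minimize $F_\zeta$ subject to $u\ge-\zeta/\eps$ and $\beta\le1$. There is a market with smooth $D$ and linear increasing $p$ such that, in the constrained model,
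\[
\frac{\PC}{\PG}=1+\eps\,\frac{\int u}{\int\zeta}.
\]
The market is regular if $(u,\beta)$ is a critical point of $F_\zeta$. Its demand is positive if $p_1>\kappa_1c_3\rho_0$.
\end{lemma}

\begin{proof}
For $\mu>0$, let $x=\mu\zeta/\eps$, $r=\mu/(1-\eps)$ and $q=x+rg$. Define $D$ and $p(R)=p_2R$ on $\R_+$ by
\[
s_1D+c_3\rho_0=f=-ax''+s_1q+\hat p+\hat\tau\int x,\qquad
p_2=\kappa_2\big(\ip g{f-s_1q}-2vr\big).
\]
Since $x'(T)=0$, the pair $(x,r)$ is a critical point of $\Phi_1$. It is thus the equilibrium of both models. As $\mu\to0$, we have $p_2\to\kappa_2\hat p\int g>0$ and $D\to(\hat p-c_3\rho_0)/s_1$ uniformly. A small $\mu$ gives the stated signs.

Parametrize the cooperative plans by $y=x+\mu u$ and $r^*=\mu(1-\beta)$. The constraints $y\ge0$ and $r^*\ge0$ become those of the statement. Expanding around the critical point $(x,r)$ of $\Phi_1$ shows that, up to a constant, $\Phi_2(y,r^*)$ equals
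\[
\frac a2\|y'-x'\|^2+\frac{s_2}2\|y+r^*g-(1-\eps)q\|^2+\frac{\hat\tau}2\Big(\int(y-x)\Big)^2+v(r^*-r)^2 .
\]
As $y+r^*g-(1-\eps)q=\mu(u+\zeta-\beta g)$, this is $s_2\mu^2F_\zeta(u,\beta)$ plus a constant. The conclusions follow from Lemma~\ref{lem:reduction}.
\end{proof}

The derivative of $F_\zeta$ at $(u,1)$ in the direction $(w,d)$ is
\begin{equation}
\label{eq:dF}
B(u,w)+\eta\int u\int w-\ip{g-\zeta}w+d\,\big(H-\ip g{u+\zeta}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\noindent{\bf Step 1. Single peaks.} For $t\in(0,T]$, with the convention $k_0/0=\infty$, let
\begin{gather*}
\xi(t)=\min\Big\{\frac{k_0}{(g(t)-Gg(t))^+},\ \frac{Gg(t)}{G(t,t)}\Big\},\\
Z(t)=\frac{k_0+\xi(t)\,Gg(t)}{g(t)},\qquad u^t=Gg-\xi(t)\,G(\cdot,t).
\end{gather*}
The first entry of the minimum ensures that $\xi(t)\le Z(t)$, and the second that $u^t(t)\ge0$. One of these two inequalities is an equality. Using also $\ip g{u^t}=H_0-k_0-\xi(t)Gg(t)$, we obtain
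\begin{equation}
\label{eq:peak}
0<\xi(t)\le Z(t),\qquad \big(Z(t)-\xi(t)\big)u^t(t)=0,\qquad \ip g{u^t}+Z(t)g(t)=H_0 .
\end{equation}
Moreover $u^t\ge0$. Indeed, its negative part $w$ vanishes at $t$, so $-B(w,w)=B(u^t,w)=\ip gw\ge0$.

We have $\int u^t/Z(t)=\varphi(\xi(t))$, where
\[
\varphi(\xi)=g(t)\,\frac{m-\xi\,G1(t)}{k_0+\xi\,Gg(t)}
\]
is decreasing on $\R_+$. If $g(t)>Gg(t)$, the values of $\varphi$ at the two entries defining $\xi(t)$ are the two entries in \eqref{eq:Gamma}. Otherwise, the first entry in \eqref{eq:Gamma} is negative, and the second is $\varphi(\xi(t))\ge0$. Therefore
\begin{equation}
\label{eq:Gamma2}
\Gamma=\sup_{0<t\le T}\frac{\int u^t}{Z(t)} .
\end{equation}

\noindent{\bf Step 2. Upper bound.} Take any market and any $\tau$, and use the notation of Lemma~\ref{lem:comparison}. We must show that $U\le\eps\Gamma\int x$. We may assume that $U>0$, and then $\beta>0$. Since $Z\ge k_0/g_+$, the measure $\nu(dt)=\eps x(t)Z(t)^{-1}dt$ has a finite mass $M$. Let $h=\eps x\xi/Z$, so that $0\le h\le\eps x$, and consider the mixture
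\[
\bar u=\int_0^Tu^t\,\nu(dt)=G(Mg-h)\ge0 .
\]
Integrating \eqref{eq:peak} and the bound given by \eqref{eq:Gamma2} against $\nu$ yields
\[
\ip g{\bar u+\eps x}=MH_0,\qquad \int\bar u\le\eps\Gamma\int x .
\]
Suppose that $M<\beta$. Then $G(\beta g-h)=\bar u+(\beta-M)Gg$ is nonnegative, and it dominates $u$ by Lemma~\ref{lem:comparison}(a). Consequently
\[
\ip g{u+\eps x}\le MH_0+(\beta-M)(H_0-k_0)<\beta H_0\le\beta H,
\]
which contradicts Lemma~\ref{lem:comparison}(c). Hence $M\ge\beta$. Now Lemma~\ref{lem:comparison}(a) applies to $\beta g-(\beta/M)h$ and gives $u\le(\beta/M)\bar u\le\bar u$. Integrating proves the bound.

\noindent{\bf Step 3. Optimality.} Let $\tau=0$ and fix $t\in(0,T]$. For large $n$, choose a smooth $\zeta_n\ge0$ with integral $Z(t)$ and compact support in $(t-1/n,t)$. Let $(u_n,\beta_n)$ be the minimizer in Lemma~\ref{lem:markets}, and put $(w_n,d_n)=(u_n-u^t,\beta_n-1)$.

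For $w\in H^1(0,T)$, we have $|\ip{\zeta_n}w-Z(t)w(t)|\le Z(t)n^{-1/2}\|w'\|$. By \eqref{eq:dF} and \eqref{eq:peak}, the derivative of $F_{\zeta_n}$ at $(u^t,1)$ in the direction $(w_n,d_n)$ is therefore
\[
\big(Z(t)-\xi(t)\big)u_n(t)+O(n^{-1/2})\big(\|w_n'\|+|d_n|\big).
\]
The first term is nonnegative, because $u_n(t)\ge-\zeta_n(t)/\eps=0$. The point $(u^t,1)$ is feasible, and the quadratic part of $F_{\zeta_n}$ is coercive and independent of $n$. So, for some $c>0$,
\[
0\ge F_{\zeta_n}(u_n,\beta_n)-F_{\zeta_n}(u^t,1)\ge c\big(\|w_n'\|+|d_n|\big)^2-O(n^{-1/2})\big(\|w_n'\|+|d_n|\big).
\]
Thus $u_n\to u^t$ in $V$, and Lemma~\ref{lem:markets} gives $\Lambda(0)\ge1+\eps\int u^t/Z(t)$. We conclude by \eqref{eq:Gamma2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alltax}]
\noindent{\bf Step 1. Upper bound.} Assume that $U>0$. By Lemma~\ref{lem:comparison}(b), $\beta'=\beta-\eta U/g_+$ is positive. Since $\beta'g\ge\beta g-\eta U$, part (a) gives $u\le\beta'Gg$. In particular $\beta'\ge U/m$. By part (c),
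\[
\eps g_+\int x\ge\beta H-\beta'(H-k)=\beta'k+\frac{\eta UH}{g_+}\ge U\Big(\frac km+\frac{\eta H}{g_+}\Big).
\]
This is the inequality $U\le\eps\Psi(g_+)\int x$.

\noindent{\bf Step 2. A sequence of critical points.} Let $G_\eta h$ be the element $u\in V$ such that $B(u,w)+\eta\int u\int w=\ip hw$ for all $w\in V$. The kernel of $G_\eta$ is
\[
G_\eta(t,s)=G(t,s)-\frac{\eta\,G1(t)\,G1(s)}{1+\eta\int G1},
\]
so $|G_\eta(t,s)|\le A\min(t,s)$ for some constant $A$. Let
\[
c=\frac1{1+\eta m/g_-},\qquad \zeta^0=(1-c)g-c\eta m\ge0 .
\]
Then $G_\eta(g-\zeta^0)=cGg\ge cg_-G1$. The function $G1(t)=1-\cosh((T-t)/\ell)/\cosh(T/\ell)$ is concave, zero at $0$ and positive at $T$. Hence $cGg(t)\ge2c_0t$ for some $c_0>0$.

Choose nonnegative $\zeta_n^0\in C_c^\infty(0,T)$ converging to $\zeta^0$ in $L^1$. By the bound on the kernel, $u_n^0=G_\eta(g-\zeta_n^0)$ converges uniformly to $cGg$, and $u_n^0(t)\ge c_0t$ for large $n$.

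Let $\phi_n(t)=n^2te^{-nt}\chi(t)$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,T/2]$ and vanishes near $T$. Then $\ip g{\phi_n}\to\theta$ and $|G_\eta\phi_n(t)|\le A\min(t,2/n)$. Define
\[
z_n=\frac{H-\ip g{u_n^0+\zeta_n^0}}{\ip g{\phi_n-G_\eta\phi_n}},\qquad
\zeta_n=\zeta_n^0+z_n\phi_n,\qquad u_n=G_\eta(g-\zeta_n).
\]
The numerator of $z_n$ has a limit which is at least $H-c(H-k)-(1-c)H=ck>0$. So $z_n$ has a limit $z>0$, and $\zeta_n\ge0$ for large $n$. By construction $\ip g{u_n+\zeta_n}=H$. By \eqref{eq:dF}, $(u_n,1)$ is a critical point of $F_{\zeta_n}$.

\noindent{\bf Step 3. The constraint is satisfied.} Let $L=4Az/c_0$, and take $n$ large, so that $z_n\le2z$. For $t\ge L/n$, we have $u_n(t)\ge c_0t-4Az/n\ge0$. For $t\le L/n$, we have $\phi_n(t)\ge n^2e^{-L}t\ge\eps At$, and so
\[
u_n(t)+\zeta_n(t)/\eps\ge z_n\big(\phi_n(t)/\eps-At\big)\ge0 .
\]
Thus $(u_n,1)$ is feasible, and Lemma~\ref{lem:markets} provides a regular market. Finally, $\int u_n\to cm$ and
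\[
g_-\int\zeta_n\le\ip g{\zeta_n}=H-\ip g{u_n}\longrightarrow ck+(1-c)H .
\]
Since $(1-c)/c=\eta m/g_-$, we obtain
\[
\Lreg(\tau)\ge1+\eps\,\frac{g_-\,cm}{ck+(1-c)H}=1+\eps\Psi(g_-). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Because $g$ is not constant, the form $\int_0^\omega\big((w')^2+(w+rg)^2\big)dt$ is coercive on $H^1(0,\omega)\times\R$. Indeed, it controls in turn $w-[w]$, then $r$, then $[w]$. So the periodic minimizers exist and are unique.

We treat $j=1$, the other case being identical. Let $(x_n,r_n)$ minimize $\Phi_1$ for $T=n\omega$. Comparison with the plan $(\min(t,1)\,x(t),r)$ gives
\[
\limsup\Phi_1(x_n,r_n)/T\le\Phi_1^\circ(x,r).
\]
Summing the coercivity inequality over the periods, we deduce that $\|x_n\|_{H^1(0,T)}^2=O(n)$ and $r_n=O(1)$. In particular $x_n(T)^2\le2\|x_n\|\|x_n'\|=O(n)$.

The averages $\tilde x_n(t)=\frac1n\sum_{i=0}^{n-1}x_n(t+i\omega)$ are bounded in $H^1(0,\omega)$, and they are nonnegative if $x_n$ is. They satisfy $\tilde x_n(\omega)-\tilde x_n(0)=x_n(T)/n\to0$. Extend $\Phi_1^\circ$ to $H^1(0,\omega)$ by the same formula. Jensen's inequality gives $\Phi_1^\circ(\tilde x_n,r_n)\le\Phi_1(x_n,r_n)/T+o(1)$. By weak lower semicontinuity, every weak limit point of $(\tilde x_n,r_n)$ is a periodic minimizer, hence equals $(x,r)$. Thus $\frac1T\int x_n=[\tilde x_n]\to[x]$.
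\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seasonal}]
Let $u=y-x$, $\beta=(1-\eps)r-r^*$, $\eta_\circ=\hat\tau_\circ/s_2$ and $u_1=2[u\sin(\alpha t)]$. The Euler equation for $x$ is
\begin{equation}
\label{eq:euler}
-ax''+s_1(x+rg)+\hat p+\hat\tau_\circ[x]=f .
\end{equation}
Subtracting it from the equation for $y$ gives
\begin{equation}
\label{eq:periodic}
-\ell^2u''+u+\eps x+\eta_\circ[u]=\beta g .
\end{equation}
Averaging \eqref{eq:periodic} against $1$, $\sin(\alpha t)$ and $g$, we find
\begin{gather}
(1+\eta_\circ)[u]=\beta\theta-\eps[x],\qquad (1+\ell^2\alpha^2)u_1=\beta-\eps b,\label{eq:modes}\\
[g\,(u+\eps x-\beta g)]=-\tfrac12\ell^2\alpha^2u_1-\eta_\circ\theta[u].\label{eq:modeg}
\end{gather}

(i) If $[u]>0$, then $\beta>0$ by \eqref{eq:modes}. The proof of Lemma~\ref{lem:comparison}(c), applied to $\Phi_j^\circ$, shows that the left side of \eqref{eq:modeg} is nonnegative. Hence $u_1\le0$, so $\beta\le\eps b$ and $[u]\le\eps(\theta b-[x])$. Under the additional assumptions, the two first-order conditions for the investment are equalities, and the left side of \eqref{eq:modeg} is zero. Then $u_1=0$ and $\beta=\eps b$, which gives the identity.

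(ii) The inequality follows from (i), since $x\ge0$ implies $b\le2[x]$. For optimality, take a smooth positive periodic $x$ with $[x]=1$, concentrated near the maximum of $g$, so that $b$ is close to $2$. Let $G_\circ$ be the periodic inverse of $1-\ell^2\frac{d^2}{dt^2}$. Its convolution kernel on $[0,\omega]$ is $\cosh((t-\omega/2)/\ell)/(2\ell\sinh(\omega/(2\ell)))$. Therefore
\[
G_\circ x\le\frac\pi{\alpha\ell}\coth\frac\pi{\alpha\ell},\qquad G_\circ g\ge\theta-1 .
\]
By the assumption on $\ell$, the function $u=\eps G_\circ(bg-x)$ is positive for $b$ close to $2$. Define $D$ by \eqref{eq:euler}, taking $r$ so large that $D>0$ and $r^*=(1-\eps)r-\eps b>0$. Let $p_\circ(R)=\kappa_2(\theta\hat p+a\alpha^2b/2)R$. Then $(x,r)$ is a critical point of $\Phi_1^\circ$. Equation \eqref{eq:periodic} holds with $\beta=\eps b$, so $u_1=0$ and \eqref{eq:modeg} vanishes. Hence $(x+u,r^*)$ is a critical point of $\Phi_2^\circ$. The ratio $[y]/[x]=1+\eps(\theta b-1)$ tends to the stated constant as $b\to2$.

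(iii) Averaging \eqref{eq:euler} against $\sin(\alpha t)$ gives $(a\alpha^2+s_1)b=s_1\big(2[D\sin(\alpha t)]-r\big)\le0$. We conclude by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We have $\Delta=2\eps/(\ell+\eta)$. By Theorem~\ref{thm:alltax}, it suffices to prove that $m$ and $H$ are bounded above and below, and that $c\ell\le k\le C(\ell+\eta)$. All constants in this proof depend only on $T,\alpha,\theta,\sigma_0$.

Since $s_1\ge2c_2$, we have $\|g\|^2\le H\le\|g\|^2+\sigma_0^2T/2$. Since $\int G1=T-\ell\tanh(T/\ell)$ and $\ell\le1$, we have $g_-(T-\tanh T)\le m\le g_+T$.

For the lower bound on $k$, let $t_0=\ell\min(T,1)$ and $w\in V$. If $\|w'\|^2\ge g_-^2/(4t_0)$, then $\ell^2\|w'\|^2\ge g_-^2\ell/4$. Otherwise $|w|\le g_-/2$ on $[0,t_0]$, and $\|w-g\|^2\ge g_-^2t_0/4$. By \eqref{eq:k}, $k\ge c\ell$.

For the upper bound, the choice $w=g-\theta e^{-t/\ell}$ shows that \eqref{eq:k} is at most $C\ell$. It remains to estimate $2v/s_1$. In \eqref{eq:v}, use the feedback $X'=-Y/\ell$, where $Y=X+S-\theta$. Then
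\[
Y_t=\int_0^te^{-(t-s)/\ell}\big((\theta-S_s)\,ds+\sigma_0\,dW^0_s\big).
\]
Since $\E(S_s-\theta)^2\le\sigma_0^2/2$, we get $\E Y_t^2\le\sigma_0^2(\ell^2+\ell)\le2\sigma_0^2\ell$ and $\E X_t^2\le C$. Using $2c_2\le s_2\le2s_1$, we conclude that
\[
\frac{2v}{s_1}\le2\,\E\Big[2\|Y\|^2+\eta\Big(\int X\Big)^2\Big]\le C(\ell+\eta). \qedhere
\]
\end{proof}

\end{document}
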